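# The Order of a Stable Formulation of the Constrained Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gander, Golub and von Matt reduced the minimization of a quadratic function on a sphere in $\mathbb R^n$ to an eigenvalue problem of order $2n$, and suspected that the reduction damages the condition. We show that no smooth reduction of comparable size avoids the damage. Consider any real eigenvalue problem of order less than $n^2/8$ that is twice continuously differentiable for all data and has the Lagrange multiplier as its smallest eigenvalue. A backward error $u$ can then cause an error of order $u^{3/4}$ on data whose condition number is at most 4. Order $n(n+1)$ suffices for an error $O(u)$ on bounded sets of such data. Near a homogeneous problem with a $k$-fold smallest eigenvalue, the least number of matrix-vector products in a smooth stable formulation lies between $k/8$ and $2k+2$. For $n\ge2$, every analytic formulation, whatever its order, squares the condition number on suitable data.

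## 1 INTRODUCTION

We study how accurately an eigenvalue routine can solve the following problem. The data $p=(C,b)$ are

$C$: a real symmetric $n$-by-$n$ matrix with smallest eigenvalue $\delta=\delta(C)$,

$b$: a real vector of dimension $n$.

We seek $z$ with

$$z^TCz-2b^Tz=\min,\qquad z^Tz=1. \tag{1}$$

Gander, Golub and von Matt [4] arrive at (1), up to a scaling, by minimizing a Rayleigh quotient under inhomogeneous linear constraints. For $\delta<0$ it is also the trust-region subproblem [9]. They show that the Lagrange multiplier $\lambda$ of a minimizer is the smallest real eigenvalue of

$$\begin{bmatrix} C&-I\\-bb^T&C\end{bmatrix}. \tag{2}$$

In their experiments this eigenvalue was much less accurate than the zero of the secular equation. They conjecture that the reduction is to blame.

The reduction has since become a method for large problems [1,14] and has been extended in several directions [7,12]. The *hard case* $\lambda=\delta$ is treated by a separate computation [1,12], and the sensitivity of (1) and (2) is examined in [3,6]. The difficulty is visible at $b=0$. There (1) is a symmetric eigenvalue problem, while (2) consists of Jordan blocks of order two. Several reductions of polynomial systems to eigenvalue problems are also known to be unstable [5,10].

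These results concern particular matrices. They leave open whether another matrix, pencil or nonlinear eigenvalue problem of moderate order could replace (2) without the loss. We answer this question for formulations that depend smoothly on the data. *Stable* will mean that a perturbation of size $u$ lowers the smallest eigenvalue by only $O(u)$, uniformly on a class of well-conditioned data defined in Section 2.

1. Suppose $\delta(C_0)$ has multiplicity $k$. A real formulation that is twice continuously differentiable and stable near $(C_0,0)$ has order at least $k^2/8$. If it accesses $C$ only through products with vectors, it needs at least $k/8$ of them. Otherwise a quarter of the digits can be lost (Section 4).
2. The matrix (2) is the first member of a family $M_0,\dots,M_n$. In suitable fixed coordinates, $M_k$ is stable near $(C_0,0)$ and uses at most $2k+2$ products. The last member has order $n(n+1)$ and is stable near all data (Section 5).
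3. For $n\ge2$, an analytic formulation of any order squares the condition number on suitable data. The matrix $M_n$ attains this exponent. Using the minimum of (1) as the eigenvalue does not help: near a multiple $\delta$, every smooth formulation of that kind can lose half the digits (Section 6).

Thus the least order of a smooth formulation that is stable everywhere is $\Theta(n^2)$. We know of no earlier lower bound of this kind. The proof borrows two ideas: the use of second derivatives to bound the size of a determinant, due to Mignon and Ressayre [8], and the rank reduction of Barvinok and Pataki [2,11].

## 2 PROBLEM SIMPLIFICATION

**2.1 Lagrange Equations.** A vector $z$ solves (1) if and only if

$$(C-\lambda I)z=b,\qquad z^Tz=1,\qquad \lambda\le\delta \tag{3}$$

for some $\lambda$. This $\lambda=\lambda(p)$ is unique (cf. [4,9]). By uniqueness and compactness it is continuous in $p$. Moreover $\lambda(tp)=t\lambda(p)$ for $t>0$, and $\lambda(C+\tau I,b)=\lambda(C,b)+\tau$.

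We use Euclidean and spectral norms and put $\|p\|=\|C\|+\|b\|$. The *condition number* of the multiplier is

$$\kappa(p):=\sup_{\tilde p\ne p}\frac{|\lambda(\tilde p)-\lambda(p)|}{\|\tilde p-p\|}.$$

It takes perturbations of every size into account.

**2.2 Benign Data.** The case distinction in [4] uses the quantity

$$\theta(p):=\|(C-\delta I)^+b\|,$$

which is invariant under shifts of $C$ and positive scalings of $p$. We call $p$ *benign* if $\theta(p)\le 1/2$. In particular, all data with $b=0$ are benign.

**LEMMA 2.1.** *If $p$ is benign, then $\kappa(p)\le4$.*

PROOF. Let $(z,\lambda)$ and $(\tilde z,\tilde\lambda)$ satisfy (3) for $p$ and $\tilde p$. Put $H=C-\lambda I$, $\mu=\delta-\lambda$ and $\varepsilon=\|\tilde p-p\|$. The residual $r=(C-\tilde\lambda I)\tilde z-b$ has norm at most $\varepsilon$.

Let $\Pi$ be the orthogonal projector onto the eigenspace of $\delta$. Since $\lambda\le\delta$, we have $\|(I-\Pi)z\|\le\theta(p)$, and so $\|\Pi z\|^2\ge3/4$. Write $\tau=|\tilde\lambda-\lambda|$ and assume $\tau>0$.

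*Case 1: $\tilde\lambda=\lambda-\tau$.* Here $\tilde z=(H+\tau I)^{-1}(Hz+r)$ and

$$\|(H+\tau I)^{-1}Hz\|^2\le1-\frac34\,\frac{\tau}{\mu+\tau}.$$

Hence $1\le1-\frac38\frac{\tau}{\mu+\tau}+\frac{\varepsilon}{\mu+\tau}$, which gives $\tau\le8\varepsilon/3$.

*Case 2: $\tilde\lambda=\lambda+\tau$ with $\tau<\mu$.* Here $\tilde z=(H-\tau I)^{-1}(Hz+r)$, and

$$1\ge z^T\tilde z\ge1+\frac34\,\frac{\tau}{\mu-\tau}-\frac{\varepsilon}{\mu-\tau}.$$

Thus $\tau\le4\varepsilon/3$.

*Case 3: $\tilde\lambda=\lambda+\tau$ with $\tau\ge\mu$.* From $\tilde\lambda\le\delta+\varepsilon$ we get $\tau-\mu\le\varepsilon$. The equation $\Pi r=(\mu-\tau)\Pi\tilde z-\mu\Pi z$ then gives $\mu\sqrt3/2\le2\varepsilon$. Thus $\tau\le(1+4/\sqrt3)\varepsilon<4\varepsilon$. □

**2.3 Eigenvalue Formulations.** A *formulation* on an open set $U$ of data is a real square matrix $T(p,\zeta)$ such that

$$\det T(p,\lambda(p))=0\qquad\text{for all }p\in U.$$

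Here $\zeta$ ranges over an open interval containing $\lambda(U)$. The eigenvalues are those $\zeta$ for which $T(p,\zeta)$ is singular. This covers matrices $M(p)-\zeta I$, pencils, and polynomial or nonlinear eigenvalue problems. Extraneous eigenvalues are allowed.

We model a backward error by replacing $T$ with $T+E$, where $E$ does not depend on $\zeta$. The formulation is *stable near $p_0$* if there are constants $K,u_0>0$ and a neighbourhood of $p_0$ with the following property. For benign $p$ in that neighbourhood and $\|E\|\le u_0$, no real eigenvalue of $T(p,\cdot)+E$ lies below

$$\lambda(p)-K\|E\|.$$

This is necessary if the smallest real eigenvalue, or the smallest real part of an eigenvalue, is to approximate $\lambda(p)$ with error $O(\|E\|)$.

**2.4 Elimination of the Regular Part.** Let $S(v)$ be a twice continuously differentiable square matrix function of a parameter vector $v$, and let $S(0)$ have nullity $\nu\ge1$. After multiplication by constant orthogonal matrices, $S(0)=\operatorname{diag}(0,\Sigma)$ with $\Sigma$ nonsingular.

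For small $v$, the Schur complement $\hat S=S_{11}-S_{12}S_{22}^{-1}S_{21}$ has order $\nu$ and the same nullity as $S$. Furthermore,

$$\hat S(v)=L(v)+O(\|v\|^2),\qquad \sigma_{\min}(S(v))\le\sigma_{\min}(\hat S(v)), \tag{4}$$

where $L$ is linear. The inequality holds because $S$ maps $(x,-S_{22}^{-1}S_{21}x)$ to $(\hat Sx,0)$. We may therefore begin with matrices that are linear, or affine, in the data.

## 3 AFFINE MATRICES

The data with positive definite $C$ and multiplier zero form the hypersurface

$$\mathcal M=\{(C,Cz):\ C\succ0,\ \|z\|=1\}.$$

For $n\ge2$ it is a connected analytic manifold. We consider a real matrix of order $\nu$,

$$L(C,b)=L_0+F(C)+G(b),$$

where $F$ and $G$ are linear.

**THEOREM 3.1.** *Assume that $L$ is singular on $\mathcal M$, that $\operatorname{rank}G(b)\le\rho$ for all $b$, and that*

$$\rho+2\sqrt\nu<n. \tag{5}$$

*Then there are a constant $c>0$ and a bounded family of data $p_s$, defined for all small $s>0$, such that*

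$$\theta(p_s)\le\tfrac14,\qquad \lambda(p_s)\ge cs,\qquad \sigma_{\min}(L(p_s))=O(s^2). \tag{6}$$

PROOF. By (5), $n\ge3$. The minors of $L$ are analytic on $\mathcal M$, so $L$ attains its maximal rank on an open dense subset of $\mathcal M$. Call the points of this subset *regular*. Near a regular point, the left and right null spaces vary smoothly along $\mathcal M$.

The points of $\mathcal M$ with simple $\delta$ and $\theta<1/4$ form an open set. It is nonempty, since $z$ may be an eigenvector for $\delta$. Choose a regular point $p_*=(C_1,b)$ in this set, and choose $x\ne0$ with $L(p_*)x=0$.

*Case 1: $F(I)x=-L(p_*)x_1$ for some $x_1$.* Take $p_s=(C_1+sI,b)$. Then $\lambda(p_s)=s$, $\theta(p_s)=\theta(p_*)$, and

$$L(p_s)(x+sx_1)=s^2F(I)x_1.$$

This proves (6).

*Case 2: $F(I)x$ is not in the range of $L(p_*)$.* Choose $y$ with

$$y^TL(p_*)=0,\qquad y^TF(I)x=1.$$

We first check that

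$$h:=y^TG(b)x\ne0. \tag{7}$$

The curve $(C_1+\tau I,\ a(\tau)b)$ with $a(\tau)=1/\|(C_1+\tau I)^{-1}b\|$ lies in $\mathcal M$. Extend $x$ to a smooth null vector along it, differentiate at $\tau=0$, and multiply by $y^T$. The result is $1+a'(0)h=0$, which proves (7).

Next we move $C$ while keeping both null vectors fixed. The conditions

$$F(C)x=F(C_1)x,\qquad y^TF(C)=y^TF(C_1) \tag{8}$$

are $2\nu$ linear equations for $C$. If $m$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le m$ [2,11]. Hence (8) has a solution $C_0\succeq0$ of rank at most $2\sqrt\nu$. By (5),

$$\dim\ker C_0>\rho. \tag{9}$$

For $0<s\le1$ the matrix $C_s=(1-s)C_0+sC_1$ is positive definite, and

$$L(C_s,b)x=0,\qquad y^TL(C_s,b)=0.$$

We claim that $(C_s,b)\in\mathcal M$. Put $\lambda_s=\lambda(C_s,b)$. For $s$ near 1, the point $(C_s-\lambda_sI,b)$ lies in $\mathcal M$ and is close to $p_*$. At this point $L$ has a left null vector $y_s$ close to $y$. Therefore

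$$0=y_s^TL(C_s,b)x=\lambda_s\,y_s^TF(I)x,$$

and so $\lambda_s=0$. The rational function $\|C_s^{-1}b\|^2$ thus equals 1 near $s=1$, hence on all of $(0,1]$. This proves the claim. Since the minors of $L(C_s,b)$ are polynomials in $s$, the point $(C_s,b)$ is regular for all but finitely many $s$.

Fix a regular $s$ and put $z=C_s^{-1}b$. For unit vectors $w$ near $z$, choose a smooth $X(w)$ with

$$L(C_s,C_sw)X(w)=0,\qquad X(z)=x.$$

Let $X':z^\perp\to\mathbb R^\nu$ be its differential at $z$. For a unit vector $e\perp z$, substitute $w=z\cos\alpha+e\sin\alpha$. The first derivative at $\alpha=0$ gives

$$L(C_s,b)X'e=-G(C_se)x,\qquad\text{and hence}\qquad y^TG(C_se)x=0. \tag{10}$$

The second derivative of $C_sw$ at $\alpha=0$ is $-b$. Differentiating twice and multiplying by $y^T$ therefore gives

$$2y^TG(C_se)X'e=h. \tag{11}$$

By (7), $G(b)x\ne0$. The range of $G(b)$ modulo this vector has dimension at most $\rho-1$. By (9), the space $\ker C_0\cap z^\perp$ has larger dimension. Consequently there are a unit vector $e$ in that space and a scalar $\gamma$ such that $\xi=X'e-\gamma x$ satisfies $G(b)\xi=0$.

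Now $C_se=sC_1e$, so (10) and (11) become

$$L(C_s,0)\xi=-s\,G(C_1e)x,\qquad 2s\,y^TG(C_1e)\xi=h.$$

The quantities $x,y,h,C_1$ do not depend on $s$. The first equation shows that $\|L(C_s,0)\xi\|=O(s)$, and the second that $1/\|\xi\|=O(s)$. Thus $\sigma_{\min}(L(C_s,0))=O(s^2)$.

Take $p_s=(C_s,0)$. Then $\theta(p_s)=0$ and $\lambda(p_s)=\delta(C_s)\ge s\,\delta(C_1)$, which completes (6). □

## 4 SIZE OF A STABLE FORMULATION

**4.1 Order.** A general formulation need not be affine, and it need not satisfy a rank bound. We obtain both properties by linearizing at a well-chosen hard case.

Throughout this section, $p_0=(C_0,0)$, and $\zeta_0=\delta(C_0)$ has multiplicity $k$.

**THEOREM 4.1.** *Let $T$ be a formulation on a neighbourhood $U$ of $p_0$, with $T(\cdot,\zeta_0)$ twice continuously differentiable. Assume that*

$$\dim\ker T(p_0,\zeta_0)<k^2/8.$$

*This holds, in particular, if the order of $T$ is less than $k^2/8$. Then there is $c>0$ such that, for every sufficiently small $u>0$, there are benign data $p\in U$ and a matrix $E$ with $\|E\|\le u$ for which $T(p,\cdot)+E$ has a real eigenvalue*

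$$\zeta\le\lambda(p)-c\,u^{3/4}. \tag{12}$$

By comparison, a perturbation of size $u$ in these data changes $\lambda(p)$ by at most $4u$.

PROOF. Shift $C$ and $\zeta$ so that $\zeta_0=0$, and put $S(p)=T(p,0)$. This matrix is singular whenever $\lambda(p)=0$.

*Choice of a hard case.* For $1\le j\le k$, let $\mathcal H_j$ consist of the data $(C,Cg)\in U$ with

$$C\succeq0,\qquad\dim\ker C=j,\qquad g\perp\ker C,\qquad\|g\|<\tfrac14.$$

These sets are nonempty, as one sees by adding a small semidefinite matrix to $C_0$. On each of them $\lambda=0$, because $g$ can be completed to a unit vector by adding a null vector of $C$.

Let $\nu_j\ge1$ be the least nullity of $S$ on $\mathcal H_j$. By assumption, $\nu_k<k^2/8$. Let $j$ be the first index with $\nu_j<j^2/8$. Then $j\ge3$, and $\rho:=\nu_j-\nu_{j-1}$ is less than $j/4$. Hence

$$\rho+2\sqrt{\nu_j}<\Big(\frac14+\frac1{\sqrt2}\Big)j<j. \tag{13}$$

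Choose a point of $\mathcal H_j$ at which the nullity is $\nu_j$. In a suitable orthonormal basis it has the form $(0\oplus D,\ (0,Dg))$ with $D\succ0$ and $\|g\|<1/4$. If $j=n$, the second block is absent.

*Linearization.* Put $\sigma=(1-\|g\|^2)^{1/2}$, and embed data $p'=(C',b')$ of dimension $j$ by

$$J(p')=\big(C'\oplus D,\ (\sigma b',Dg)\big).$$

Apply Section 2.4 to $S(J(p'))$. This gives a Schur complement $\hat S$ of order $\nu_j$, with linear part $L(p')=F(C')+G(b')$.

Let $p'=(C',C'z')$ belong to the hypersurface $\mathcal M$ in dimension $j$. For $t>0$, the vector $(\sigma z',g)$ satisfies (3) for $J(tp')$ with multiplier zero. Thus $\hat S(tp')$ is singular for small $t$. Dividing by $t$ and letting $t\to0$ shows that $L$ is singular on $\mathcal M$.

Now let $v\in\mathbb R^j$ be a unit vector and let $\beta^2+\|g\|^2<1/16$. For small $t>0$,

$$J(tvv^T,t\beta v)\in\mathcal H_{j-1}.$$

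There the rank of $\hat S$ is at most $\nu_j-\nu_{j-1}=\rho$. Passing to the limit gives

$$\operatorname{rank}\big(F(vv^T)+\beta G(v)\big)\le\rho.$$

The minors of order $\rho+1$ are polynomials in $\beta$ that vanish on an interval. Their coefficients of $\beta^{\rho+1}$ therefore vanish, and $\operatorname{rank}G(v)\le\rho$.

By (13), Theorem 3.1 applies in dimension $j$. Let $p_s=(C'_s,b'_s)$ be the resulting data.

*Return to $T$.* Put $t=s^2$ and $p=J(tp_s)$. From (4) and (6),

$$\sigma_{\min}(S(p))\le t\,\sigma_{\min}(L(p_s))+O(t^2)\le c_1s^4 \tag{14}$$

for some $c_1>0$. For small $s$ the data $p$ lie in $U$ and are benign, because

$$\theta(p)^2=\sigma^2\theta(p_s)^2+\|(D-t\,\delta(C'_s)I)^{-1}Dg\|^2\le\tfrac18+o(1).$$

It remains to estimate $\lambda(p)$. Let $z_s$ be a minimizer for $p_s$, and put $\tilde\lambda=t\lambda(p_s)$. Obtain $\tilde p$ from $p$ by replacing $Dg$ with $(D-\tilde\lambda I)g$. Then $(\sigma z_s,g)$ satisfies (3) for $\tilde p$ with multiplier $\tilde\lambda$, and $\|\tilde p-p\|=\tilde\lambda\|g\|$. Lemma 2.1 and (6) give

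$$\lambda(p)\ge(1-4\|g\|)\tilde\lambda\ge c_2s^3,\qquad c_2>0. \tag{15}$$

Choose $s=(u/c_1)^{1/4}$. By (14), a perturbation of norm at most $u$ makes $\zeta=0$ an eigenvalue. Then (15) gives (12). □

A complex formulation can be replaced by the real matrix of twice its order, which has the same smallest singular value. The theorem therefore holds for complex $T$ and $E$ with $k^2/16$ in place of $k^2/8$.

**4.2 Matrix-Vector Products.** We say that $T$ *uses $q$ products* if $T(p,\zeta)x$ is computed from $x$ by a fixed sequence of steps, of which at most $q$ multiply a vector by $C$. The remaining steps are linear maps that may depend on $b$ and $\zeta$, but not on $C$. The matrix (2) uses two products.

**THEOREM 4.2.** *Let $T$ be a formulation of any order near $p_0$, with $T(\cdot,\zeta_0)$ twice continuously differentiable. If $T$ uses $q<k/8$ products, then the conclusion of Theorem 4.1 holds.*

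PROOF. By Theorem 4.1, we may assume that the nullity of $T(p_0,\zeta_0)$ is at least $k^2/8>qk$. Let $\Pi$ be the orthogonal projector onto the eigenspace of $\delta(C_0)$.

The $q$ vectors that are multiplied by $C_0$ depend linearly on $x$. Requiring $\Pi$ to annihilate all of them imposes at most $qk$ conditions, so some null vector $x\ne0$ meets this requirement. For this $x$, each step gives the same result when $C_0$ is replaced by $C_0+\tau\Pi$.

Thus $\zeta_0$ is an eigenvalue for the benign data $(C_0+\tau\Pi,0)$. Their multiplier is $\zeta_0+\tau$ for small $\tau>0$, so (12) holds with $E=0$. □

## 5 STABLE FORMULATIONS

**5.1 Construction.** Fix $0\le k\le n$, and partition $C$, $b$ and $z$ after the first $k$ coordinates. As is usual in eigenvalue methods for polynomial systems [13], we introduce products of unknowns as new unknowns. Here we take only $Z=zz_1^T$.

Suppose that $H_{22}=C_{22}-\lambda I$ is nonsingular. The equations (3) give $H_{22}z_2=b_2-C_{21}z_1$, and hence

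$$z^Tz=z_1^Tz_1+b_2^TH_{22}^{-1}z_2-\operatorname{tr}\big(C_{12}H_{22}^{-1}z_2z_1^T\big). \tag{16}$$

This suggests the unknowns

$$x=(z,Z,w,W)\in\mathbb R^n\times\mathbb R^{n\times k}\times\mathbb R^{n-k}\times\mathbb R^{(n-k)\times k},$$

measured by the Euclidean norm of all their entries. Let $Z_1$ and $Z_2$ be the first $k$ and the remaining rows of $Z$. Define

$$\omega(x)=\operatorname{tr}Z_1+b_2^Tw-\operatorname{tr}(C_{12}W),$$

$$M_kx=\big(Cz-\omega(x)b,\ \ CZ-bz_1^T,\ \ C_{22}w-z_2,\ \ C_{22}W-Z_2\big). \tag{17}$$

The matrix $M_k$ is polynomial in the data and has order $(k+1)(2n-k)$. It uses at most $2k+2$ products, since $C_{12}W$ and $C_{22}W$ are obtained together. For $k=0$ it is (2) with the two blocks of unknowns interchanged.

**5.2 Condition.** Put

$$\Delta=\delta(C_{22})-\lambda(p)\ge\delta-\lambda(p)\ge0,$$

with $\Delta=\infty$ when $k=n$. If $\Delta>0$ and $\kappa(p)<\infty$, define

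$$K=24\sqrt{k+1}\,(1+\|p\|)\,(1+1/\Delta)^2\,\kappa(p)^2. \tag{18}$$

**THEOREM 5.1.** *For all data, $\lambda=\lambda(p)$ is an eigenvalue of $M_k$, and no eigenvalue has smaller real part. If $\Delta>0$ and $\kappa(p)<\infty$, then*

$$\|(M_k-\zeta I)^{-1}\|\le\frac K{\lambda-\operatorname{Re}\zeta}\qquad(\operatorname{Re}\zeta<\lambda). \tag{19}$$

*In that case $\lambda$ is semisimple, and its spectral projector has norm at most $K$. For every $E$, the smallest real part $\hat\lambda$ of an eigenvalue of $M_k+E$ satisfies*

$$-K\|E\|\le\hat\lambda-\lambda\le K'\|E\|, \tag{20}$$

*where $K'$ depends only on $n$ and on an upper bound for $K$.*

PROOF. Suppose $\Delta>0$ and let $z$ be a minimizer. By (16), the vector

$$\big(z,\ zz_1^T,\ H_{22}^{-1}z_2,\ H_{22}^{-1}z_2z_1^T\big)$$

has $\omega=1$, and it is an eigenvector for $\lambda$. Data with $\lambda<\delta$ are dense and have $\Delta>0$. By continuity, $\lambda$ is an eigenvalue for all data.

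Put $\mu=\delta-\lambda$. For $\tau>0$, consider the negative of the secular function,

$$\varphi(\tau)=1-\|(C-(\lambda-\tau)I)^{-1}b\|^2.$$

It is concave, and $0<\varphi\le1$ because $b=(C-\lambda I)z$. If $\kappa=\kappa(p)$ is finite, we claim that

$$\tau\le4\kappa^2(\mu+\tau)\varphi(\tau). \tag{21}$$

Let $v$ be a unit eigenvector for $\delta$. We can extend $(C-(\lambda-\tau)I)^{-1}b$ to a unit vector by adding $av$ with $a^2\le\varphi(\tau)$. The data $(C,\ b+a(\mu+\tau)v)$ then have multiplier $\lambda-\tau$. Hence

$$\tau\le\kappa(\mu+\tau)\sqrt{\varphi(\tau)}.$$

For $\tau\ge\mu$ this gives $\varphi(\tau)\ge1/(4\kappa^2)$. For $\tau<\mu$, concavity gives $\varphi(\tau)\ge(\tau/\mu)\varphi(\mu)\ge\tau/(4\kappa^2\mu)$. Both imply (21).

Now let $\operatorname{Re}\zeta=\lambda-\tau$, and write $H=C-\zeta I$ and $g=H^{-1}b$. Then

$$\|H^{-1}\|\le\frac1{\mu+\tau},\qquad\|H_{22}^{-1}\|\le\frac1{\Delta+\tau},\qquad\|g\|^2\le1-\varphi(\tau).$$

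Consider $(M_k-\zeta I)x=(r,R,r',R')$. Solving the four block equations in turn gives $x=\omega(x)x_g+x_0$, where

$$x_g=\big(g,\ gg_1^T,\ H_{22}^{-1}g_2,\ H_{22}^{-1}g_2g_1^T\big),$$

$$x_0=\big(h,\ V,\ H_{22}^{-1}(h_2+r'),\ H_{22}^{-1}(V_2+R')\big),$$

with $h=H^{-1}r$ and $V=gh_1^T+H^{-1}R$. The identity (16), applied to $g$, gives $\omega(x_g)=g^Tg$. Thus

$$(1-g^Tg)\,\omega(x)=\omega(x_0),\qquad|1-g^Tg|\ge\varphi(\tau)>0.$$

A zero right-hand side forces $x=0$, so $\zeta$ is not an eigenvalue.

Assume now that $\Delta>0$, put $\gamma=1+1/\Delta$, and let the right-hand side have norm one. The four blocks of $(\mu+\tau)x_0$ have norms at most $1$, $\sqrt2$, $\gamma$ and $\sqrt2\gamma$. We therefore have

$$\|x_0\|\le\frac{\sqrt6\,\gamma}{\mu+\tau},\qquad\|x_g\|\le\sqrt2\,\gamma,\qquad\|\omega\|\le\sqrt{k+1}\,(1+\|p\|).$$

Since $\sqrt6(1+\sqrt2)<6$,

$$\|x\|\le\Big(1+\frac{\|x_g\|\,\|\omega\|}{\varphi(\tau)}\Big)\|x_0\|\le\frac{6\sqrt{k+1}\,(1+\|p\|)\gamma^2}{(\mu+\tau)\varphi(\tau)}.$$

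Together with (21), this proves (19). Letting $\zeta\uparrow\lambda$ shows that the resolvent has a simple pole whose residue has norm at most $K$. The lower bound in (20) also follows directly from (19).

For the upper bound, let $E\ne0$ and $\tau=K'\|E\|$ with $K'\ge2K$. Put

$$P=\tau(M_k-(\lambda-\tau)I)^{-1},\qquad\tilde P=\tau(M_k+E-(\lambda-\tau)I)^{-1}.$$

The matrix $P$ has the eigenvalue 1, and $\|P\|\le K$, $\|\tilde P-P\|\le2K^2/K'$. The spectrum is uniformly continuous on bounded sets of matrices of a given order. For sufficiently large $K'$, therefore, $\tilde P$ has an eigenvalue within $1/2$ of 1. The corresponding eigenvalue of $M_k+E$ lies within $\tau$ of $\lambda$. □

**5.3 Choice of $k$.** For $k=n$, the factor involving $\Delta$ disappears. By Lemma 2.1, the matrix $M_n$ is stable near all data. Together with Theorem 4.1 at $(I,0)$, this places the least order of a smooth formulation that is stable everywhere between $n^2/8$ and $n(n+1)$.

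For $1\le k<n$, we have $\delta(C_{22})>\delta(C)$ exactly when no eigenvector for $\delta(C)$ vanishes in its first $k$ coordinates. Suppose $\delta(C_0)$ has multiplicity $k$. Then this condition holds for $C_0$ after almost every fixed orthogonal change of coordinates. In those coordinates $\Delta$ is bounded away from zero near $(C_0,0)$, so $M_k$ is stable there. The least number of products thus lies between $k/8$ and $2k+2$.

If $C=D$ is diagonal and $b=d$, the equations of $M_n$ for $z$ and the diagonal of $Z$ involve no other unknowns. They form the matrix

$$\begin{bmatrix}D&-d\,\mathbf 1^T\\-\operatorname{diag}(d)&D\end{bmatrix}, \tag{22}$$

where $\mathbf 1$ is the vector of ones. It has the eigenvalue $\lambda$, and its resolvent is a block of the resolvent of $M_n$. It therefore satisfies (19) and (20), although its order is only $2n$. This is consistent with Theorem 4.1, because the eigenvalue decomposition of $C$ is not differentiable at a multiple eigenvalue.

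## 6 FORMULATIONS OF ARBITRARY ORDER

**6.1 Squaring of the Condition Number.** The usual condition number of $\lambda(p)$ as an eigenvalue of $T$ is

$$\chi(p)=\limsup_{\zeta\uparrow\lambda(p)}\frac{\lambda(p)-\zeta}{\sigma_{\min}(T(p,\zeta))}.$$

For a semisimple eigenvalue of a matrix it is the norm of the spectral projector. Theorem 5.1 gives $\chi=O(\kappa^2)$ for $M_n$ on bounded sets of data. To see that the square is necessary, let $n\ge2$ and

$$p_\beta=\big(\operatorname{diag}(0,1,\dots,1),\ \beta e_2\big),\qquad\sigma=\sqrt{1-\beta^2},\qquad 1/\sqrt2\le\beta\le1.$$

Here $\lambda(p_\beta)=0$.

**THEOREM 6.1.** *For $\beta<1$ we have $\kappa(p_\beta)=1/\sigma$. If a formulation $T$ of any order is real analytic near $(p_1,0)$, then there is $c>0$ such that*

$$\chi(p_\beta)\ge c\,\kappa(p_\beta)^2$$

*for all $\beta<1$ sufficiently close to 1.*

PROOF. A perturbation of size $\varepsilon$ raises the multiplier by at most $\varepsilon$, since $\lambda\le\delta$. Suppose it lowers the multiplier to $-\tau$, with minimizer $(z_1,z_2)\in\mathbb R\times\mathbb R^{n-1}$. Then

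$$\tau|z_1|\le\varepsilon,\qquad(1+\tau)\|z_2\|\le\beta+\varepsilon.$$

If $\varepsilon<\sigma\tau$, then $|z_1|<\sigma$ and, since $\sigma\le\beta$, also $\|z_2\|<\beta$. This is impossible for a unit vector. Hence $\kappa(p_\beta)\le1/\sigma$.

On the other hand, the multiplier becomes $-\tau$ when we add $\varepsilon e_1$ to $b$, where

$$\varepsilon=\tau\sqrt{1-\beta^2/(1+\tau)^2}.$$

As $\tau\to0$, we have $\varepsilon/\tau\to\sigma$. This proves $\kappa(p_\beta)=1/\sigma$. If $\Lambda$ is a local Lipschitz constant of $T$, the same perturbation shows that $\sigma_{\min}(T(p_\beta,-\tau))\le\Lambda\varepsilon$. Therefore

$$\chi(p_\beta)\ge\frac1{\Lambda\sigma}. \tag{23}$$

If $\det T(p_\beta,\zeta)$ vanishes identically, then $\chi=\infty$. Otherwise, extract the highest powers of $\zeta$ from the determinant and the adjugate. This gives

$$T(p_\beta,\zeta)^{-1}=\zeta^{-m}\,\frac{R(\beta,\zeta)}{a(\beta,\zeta)},$$

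where $R$ and $a$ are analytic, and neither $R(\cdot,0)$ nor $a(\cdot,0)$ vanishes identically. Both are then nonzero for $\beta<1$ near 1.

By (23), $m\ge1$. If $m\ge2$, then $\chi=\infty$ again. If $m=1$, then

$$\chi(p_\beta)=\frac{\|R(\beta,0)\|}{|a(\beta,0)|}\sim c'(1-\beta)^{-l}$$

with $c'>0$ and an integer $l$. Since $\sigma^2\sim2(1-\beta)$, (23) requires $l\ge1/2$. Hence $l\ge1$. □

**6.2 The Minimum as an Eigenvalue.** Let $f(p)$ be the minimum in (1). It agrees with $\lambda(p)$ for $b=0$, and $|f(\tilde p)-f(p)|\le2\|\tilde p-p\|$ for all data. One might therefore prefer it as the eigenvalue.

**THEOREM 6.2.** *Let $p_0=(C_0,0)$, where $\zeta_0=\delta(C_0)$ has multiplicity $k\ge2$. Let $T(p,\zeta)$ be a real square matrix of any order, twice continuously differentiable near $(p_0,\zeta_0)$, such that $T(p,f(p))$ is singular for all $p$ near $p_0$. Then*

$$\sigma_{\min}(T(p_0,\zeta_0-\tau))=O(\tau^2).$$

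*Thus a small perturbation of size $u$ can produce an eigenvalue below $f(p_0)-c\sqrt u$, for some $c>0$.*

PROOF. Assume $\zeta_0=0$ and $C_0=0\oplus D$ with $D\succ0$. Restrict to the data $(C'\oplus D,\ (b',0))$, and apply Section 2.4 in the variables $(C',b',\zeta)$. Write the linear part as $L(C',b')+\zeta B$. If $B$ is singular, the assertion follows from (4).

Suppose $B$ is nonsingular. Let $C'\succ0$ and $z=(\cos\alpha,\sin\alpha,0,\dots,0)^T\in\mathbb R^k$. By (3), the data $(tC'\oplus D,\ (tC'z,0))$ have minimum $-t\,z^TC'z$. Letting $t\downarrow0$ gives

$$\det\big(L(C',C'z)-(z^TC'z)B\big)=0.$$

The left side is an entire function of $C'$ and $\alpha$ that vanishes on a real open set. It therefore vanishes for all complex symmetric $C'$ and complex $\alpha$. Consequently

$$|z^TC'z|\le\|B^{-1}L(C',C'z)\|.$$

Take $a=(1,i,0,\dots,0)^T$, $w=a^Tz=e^{i\alpha}$ and $C'=aa^T/w$. Then $C'z=a$ and $z^TC'z=w$. As $w\to\infty$, the right side stays bounded while the left side does not. This is a contradiction. □

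## 7 COMPARISON OF THE FORMULATIONS

Table 1 lists sufficient conditions for an error $O(u)$, uniformly on bounded sets of benign data.

Table 1: Formulations of problem (1)

| Matrix | Order | Products with $C$ | Requirement |
|---|---|---|---|
| $M_0$, the matrix (2) | $2n$ | 2 | $\delta-\lambda$ bounded away from 0 |
| $M_k$ | $(k+1)(2n-k)$ | at most $2k+2$ | $\delta(C_{22})-\lambda$ bounded away from 0 |
| $M_n$ | $n(n+1)$ | $n+1$ | none |
| (22) | $2n$ | not applicable | $C$ already diagonalized |

The loss suspected in [4] has two parts. The squaring of the condition number occurs in every analytic formulation. The further loss on well-conditioned data can be removed, but a smooth formulation that removes it everywhere must have order proportional to at least $n^2$.

The lower bounds are worst-case statements about the smallest eigenvalue under unstructured perturbations, and the data in Theorem 4.1 depend on the formulation. They do not cover subsequent refinement of the eigenvalue, switching between formulations, or the probability of failure of a randomly chosen formulation. We have not determined the best constant in the order, or whether the exponent $3/4$ is sharp.

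## REFERENCES

[1] S. ADACHI, S. IWATA, Y. NAKATSUKASA AND A. TAKEDA, *Solving the trust-region subproblem by a generalized eigenvalue problem*, SIAM J. Optim., 27 (2017), pp. 269–291.

[2] A. I. BARVINOK, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[3] B. FENG AND G. WU, *First-order perturbation theory of trust-region subproblem*, preprint, 2022.

[4] W. GANDER, G. H. GOLUB AND U. VON MATT, *A constrained eigenvalue problem*, Report 92, Institut für Informatik, ETH Zürich, 1988; Linear Algebra Appl., 114/115 (1989), pp. 815–839.

[5] E. GRAF AND A. TOWNSEND, *Numerical instability of algebraic rootfinding methods*, arXiv:2408.02805.

[6] Z. JIA AND F. WANG, *The convergence of the generalized Lanczos trust-region method for the trust-region subproblem*, SIAM J. Optim., 31 (2021), pp. 887–914.

[7] F. LIEDER, *Solving large-scale cubic regularization by a generalized eigenvalue problem*, SIAM J. Optim., 30 (2020), pp. 3345–3358.

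[8] T. MIGNON AND N. RESSAYRE, *A quadratic bound for the determinant and permanent problem*, Int. Math. Res. Not., 2004, pp. 4241–4253.

[9] J. J. MORÉ AND D. C. SORENSEN, *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4 (1983), pp. 553–572.

[10] V. NOFERINI AND A. TOWNSEND, *Numerical instability of resultant methods for multidimensional rootfinding*, SIAM J. Numer. Anal., 54 (2016), pp. 719–743.

[11] G. PATAKI, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[12] N. RONTSIS, P. J. GOULART AND Y. NAKATSUKASA, *An active-set algorithm for norm constrained quadratic problems*, arXiv:1906.04022.

[13] H. J. STETTER, *Numerical Polynomial Algebra*, SIAM, Philadelphia, 2004.

[14] Y. ZHOU, Z. BAI AND R.-C. LI, *Linear constrained Rayleigh quotient optimization: theory and algorithms*, arXiv:1911.02770.
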